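# THE CURVATURE CONDITION AND IMPLICIT FILTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit filtering supplies the BFGS update with difference gradients whose increment need not be small. We ask whether these gradients inherit the curvature condition $y^Ts\ge0$ from a noise-free objective on $R^N$ whose Hessian lies between $mI$ and $MI$, when one increment is used at both ends of the step. For centered differences and $N\ge3$, they do so for all such objectives and all steps if and only if $(M-m)/(M+m)\le\sqrt{2/N}$. We also find the exact thresholds for $N=2$ and for forward differences. For fixed $M/m>1$, any linear difference formula that is exact for affine functions and has this property needs exponentially many points. We determine the logarithm of the least number of points to within a factor $O(\log N)$. If the objective is chosen first and $M/m$ is fixed, then $O(N\log N)$ random points suffice, with high probability, on a given ball whose radius is polynomially many increments.

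**Key words.** implicit filtering, BFGS algorithm, curvature condition, difference gradient, stencil

**AMS subject classifications.** 65K05, 65D25, 90C53, 90C56

## 1. Introduction.

In this paper we determine when a difference gradient preserves the convexity on which the BFGS update relies. The update is positive definite only if the step $s$ and the change $y$ in the gradient satisfy $y^Ts>0$. Choi and Kelley [7] attribute a possible loss of this condition in implicit filtering to the noise. They recover it in a setting where the noise is small and the difference increment is tied to the distance from the minimizer. The basic algorithm [9], [11], however, begins with large increments by design. Does the condition hold at an arbitrary increment if there is no noise at all?

The answer depends sharply on the dimension and on the condition number $\kappa=M/m$. With centered differences in 18 variables, $y^Ts\ge0$ is guaranteed exactly when $\kappa\le2$. In 200 variables the limit is $11/9$. A better deterministic formula can raise these limits, but at a fixed $\kappa>1$ its size must grow exponentially with the dimension. A random formula avoids this cost on bounded regions. These results concern the curvature condition only; we prove no convergence theorem for the full algorithm.

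The closest earlier work treats a difference gradient as a gradient plus an error. Bounds on that error are compared in [4], and finite difference BFGS methods for noisy functions are studied in [3]. The methods of [18] and [14] restore the curvature condition by computing $y$ over a lengthened step. An error bound gives no information about short steps, and we know of no earlier result that decides the question for all steps. For centered differences we also show that the step length required by the error bound is asymptotically sharp. Using common samples at both ends of a step is known to help in stochastic methods, without guaranteeing $y^Ts>0$ [5].

Our tools are known. We use Wells' extension theorem [17], [1], which is familiar in optimization through the interpolation conditions of [15], and the cosine measure of direct search [12]. A random direction that is nearly orthogonal to all differences of a finite set is the device of Johnson and Lindenstrauss [10]. Hidden directions also appear in lower bounds for testing convexity [2]. Gradient estimates from random directions are studied in [8], and from random orthogonal frames in [13].

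In § 2 we describe the difference gradients, the iteration, and the class of objectives. In § 3.1 we give one sufficient and one necessary condition on a stencil. We show in § 3.2 that they coincide for forward and centered differences. General stencils are treated in § 3.3 and random stencils in § 3.4.

## 2. Implicit Filtering.

Throughout, $N\ge2$, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_i$ is the $i$th coordinate vector. The letters $c$ and $C$ denote positive absolute constants.

### 2.1. Difference Gradients.

A *stencil* $S$ consists of distinct points $u_1,\dots,u_n\in R^N$ and weights $w_1,\dots,w_n\in R^N$ with

$$\sum_i w_i=0,\qquad \sum_i w_iu_i^T=I. \tag{2.1}$$

Its difference gradient at scale $h>0$ is

$$\nabla_h^Sf(x)=h^{-1}\sum_i w_if(x+hu_i). \tag{2.2}$$

Condition (2.1) says that (2.2) is exact for affine functions. It forces the *chords* $u_i-u_j$, $i\ne j$, to span $R^N$, so $n\ge N+1$.

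Forward differences use the points $e_i$ with weights $e_i$ and the origin with weight $-\sum_ie_i$. Centered differences use the points $\pm e_i$ with weights $\pm e_i/2$. Higher order formulas and least squares simplex gradients on a fixed pattern also have the form (2.2).

### 2.2. Quasi-Newton Methods.

We recall the inner iteration from [7]. The scale is held fixed until $\|\nabla_h^Sf(x)\|\le\tau h$ or a limit on the work is reached. From $x$ and a positive definite model Hessian $H$, one backtracks along $-H^{-1}\nabla_h^Sf(x)$, starting with the full step, until the step $s$ satisfies

$$f(x+s)-f(x)<\alpha\,\nabla_h^Sf(x)^Ts. \tag{2.3}$$

Here $\tau>0$ and $\alpha\in(0,1)$ are parameters. Then

$$y=\nabla_h^Sf(x+s)-\nabla_h^Sf(x),\qquad H_+=H+\frac{yy^T}{y^Ts}-\frac{Hss^TH}{s^THs}.$$

The test (2.3) does not control the sign of $y^Ts$. The analysis of BFGS in [6] rests on the inequalities

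$$y^Ts\ge m'\|s\|^2,\qquad \|y\|^2\le M'\,y^Ts \tag{2.4}$$

for some $m',M'>0$. These are the inequalities (3.16) of [7].

### 2.3. A Model Problem.

For $0<m<M$ let $\mathcal F(m,M)$ be the class of differentiable $f$ on $R^N$ for which $f-\frac m2\|x\|^2$ and $\frac M2\|x\|^2-f$ are convex. For twice differentiable $f$ this is the Hessian bound in Assumption 2.1 of [7], imposed on all of $R^N$. Set

$$\kappa=\frac Mm,\qquad \mu=\frac{M+m}2,\qquad \delta=\frac{M-m}2,\qquad \rho=\frac\delta\mu=\frac{\kappa-1}{\kappa+1}.$$

Then $f\in\mathcal F(m,M)$ if and only if

$$f(x)=\tfrac\mu2\|x\|^2+\delta p(x),\qquad \nabla p\ \text{1-Lipschitz}. \tag{2.5}$$

By (2.1), the first term of (2.5) contributes exactly $\mu s$ to $y$.

We call $S$ *monotone for* $\kappa$ if $y^Ts\ge0$ for every $f\in\mathcal F(m,M)$, every $h>0$, and all $x$ and $s$. The class is invariant under $f(x)\mapsto h^{-2}f(hx)$, so all scales are equivalent. For a single $C^2$ function and a bounded region, (2.4) holds once $h$ is small enough. The class places no bound on how small that must be.

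## 3. Stencils and the Curvature Condition.

### 3.1. Basic Estimates.

We attach two numbers to a stencil:

$$\Lambda(S)=\sup\Big\{\Big\|\sum_iw_i\psi(u_i)\Big\|:\ \psi:R^N\to R\ \text{is 1-Lipschitz}\Big\},$$

$$\chi(S)=\min_{\|v\|=1}\ \max_{i\ne j}\ \frac{|v^T(u_i-u_j)|}{\|u_i-u_j\|}.$$

The second is the cosine measure of the set of chords. It is positive and does not depend on the weights.

We will use the following elementary implication:

$$\|y-\mu s\|\le r\|s\|,\quad r<\mu\quad\Longrightarrow\quad \text{(2.4) holds with } m'=\mu-r,\ M'=\mu+r. \tag{3.1}$$

The first inequality of (2.4) follows from the Cauchy–Schwarz inequality. For the second, $\mu\ge M'/2$ and the triangle inequality give $\|y-\frac12M's\|\le\frac12M'\|s\|$, which we square.

**LEMMA 3.1.** *Let $f\in\mathcal F(m,M)$. Then $\|y-\mu s\|\le\Lambda(S)\delta\|s\|$ for all $h,x,s$. Hence $S$ is monotone for $\kappa$ if $\rho\Lambda(S)\le1$. If $\rho\Lambda(S)<1$, then (2.4) holds with $m'=\mu-\Lambda(S)\delta$ and $M'=\mu+\Lambda(S)\delta$, and $\nabla_h^Sf$ has exactly one zero.*

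*Proof.* For $s\ne0$ put

$$\psi(u)=\frac{p(x+s+hu)-p(x+hu)}{h\|s\|}.$$

Then $\|\nabla\psi\|\le1$ and $y-\mu s=\delta\|s\|\sum_iw_i\psi(u_i)$. This gives the estimate, and (3.1) gives (2.4). If $\rho\Lambda(S)<1$, the map $x\mapsto x-\mu^{-1}\nabla_h^Sf(x)$ is a contraction, so the zero exists and is unique. □

For the opposite direction we need the extension theorem of Wells [17]; see also [1].

**THEOREM 3.2 (Wells).** *Let $(x_i,p_i,q_i)\in R^N\times R\times R^N$ be any family of triples such that, for all $i,j$,*

$$\Big|p_i-p_j-\tfrac12(q_i+q_j)^T(x_i-x_j)\Big|\le\tfrac14\big(\|x_i-x_j\|^2-\|q_i-q_j\|^2\big). \tag{3.2}$$

*Then there is a function $p$ on $R^N$ with 1-Lipschitz gradient such that $p(x_i)=p_i$ and $\nabla p(x_i)=q_i$ for all $i$.*

The left side of (3.2) vanishes for data taken from a quadratic. Only the action of its Hessian on the chords then matters. This allows a strongly convex function to agree to first order with an indefinite quadratic on the whole stencil.

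**LEMMA 3.3.** *Let $\rho>\chi(S)$ and $h>0$. There is a $C^\infty$ function $f\in\mathcal F(m,M)$ such that $y^Ts<0$ for some $x$ and $s$, and such that $\nabla_h^Sf$ has at least two zeros.*

*Proof.* Let $v$ attain the minimum in the definition of $\chi=\chi(S)$. Take the values and gradients of $-(v^Tx)^2/(2\chi)$ at the points $x_i=hu_i$. Since

$$\|q_i-q_j\|=|v^T(x_i-x_j)|/\chi\le\|x_i-x_j\|,$$

these data satisfy (3.2). Let $p$ be an extension and define $f$ by (2.5). By (2.1), the Jacobian of $\nabla_h^Sf$ at the origin is

$$J=h^{-1}\sum_iw_i\nabla f(hu_i)^T=\mu I-(\delta/\chi)\,vv^T.$$

Since $\rho>\chi$, we have $v^TJv<0$ and $\det J<0$.

Convolution with a smooth probability density of small support preserves $\mathcal F(m,M)$ and changes $\nabla f$ uniformly little. We may therefore take $f\in C^\infty$ and keep both inequalities. Subtracting a linear function, which does not change $J$, we may also assume that $\nabla_h^Sf(0)=0$. For $x=0$ and $s=\sigma v$,

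$$y^Ts=\sigma^2v^TJv+o(\sigma^2),$$

which is negative for small $\sigma>0$.

By Taylor's formula and (2.1),

$$\|\nabla_h^Sf-\nabla f\|\le\tfrac12Mh\sum_i\|w_i\|\|u_i\|^2.$$

Strong convexity now gives $x^T\nabla_h^Sf(x)>0$ on a large sphere. Hence $\nabla_h^Sf$ has Brouwer degree $1$ on the enclosed ball. The zero at the origin has index $-1$, so there is another zero. □

### 3.2. Coordinate Stencils.

For the two stencils used in [7], Lemmas 3.1 and 3.3 leave no gap.

**THEOREM 3.4.** *Let $S$ be the forward or the centered difference stencil, and let*

$$\rho_*=\begin{cases}1/\sqrt N&\text{for forward differences},\\ \cos(\pi/8)&\text{for centered differences},\ N=2,\\ \sqrt{2/N}&\text{for centered differences},\ N\ge3.\end{cases}$$

*Then $S$ is monotone for $\kappa$ if and only if $\rho\le\rho_*$, that is, $\kappa\le(1+\rho_*)/(1-\rho_*)$. Moreover, for each $h>0$:*

1. *If $\rho<\rho_*$, every $f\in\mathcal F(m,M)$ satisfies (2.4) with $m'=\mu-\delta/\rho_*$ and $M'=\mu+\delta/\rho_*$, and $\nabla_h^Sf$ has exactly one zero.*
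2. *If $\rho>\rho_*$, there is a $C^\infty$ function $f\in\mathcal F(m,M)$ for which $y^Ts<0$ occurs and $\nabla_h^Sf$ has at least two zeros.*

*Proof.* It suffices to show that $\Lambda(S)\le1/\rho_*$ and $\chi(S)\le\rho_*$. Let $\psi$ be 1-Lipschitz, let $b=\sum_iw_i\psi(u_i)$, and let $v_0=(1,\dots,1)^T/\sqrt N$.

For forward differences $|b_i|\le1$, so $\Lambda(S)\le\sqrt N$. The chords are $\pm e_i$ and $e_i-e_j$. Taking $v=v_0$ gives $\chi(S)\le1/\sqrt N$.

For centered differences $b_i=\frac12(\psi(e_i)-\psi(-e_i))$, so $|b_i|\le1$. For $i\ne j$ and either sign,

$$b_i\pm b_j=\tfrac12\big(\psi(e_i)-\psi(\mp e_j)\big)+\tfrac12\big(\psi(\pm e_j)-\psi(-e_i)\big).$$

Hence $|b_i|+|b_j|\le\sqrt2$. Let $t=\max_i|b_i|$. If $t\le1/\sqrt2$, then $\|b\|^2\le N/2$. Otherwise

$$\|b\|^2\le t^2+(N-1)(\sqrt2-t)^2,$$

and the right side is convex in $t\in[1/\sqrt2,1]$. In both cases

$$\|b\|^2\le\max\big\{N/2,\ 1+(N-1)(\sqrt2-1)^2\big\}.$$

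The maximum is $N/2$ for $N\ge3$, and it is $4-2\sqrt2=\cos^{-2}(\pi/8)$ for $N=2$. Thus $\Lambda(S)\le1/\rho_*$.

The chords are parallel to the vectors $e_i$ and $e_i\pm e_j$. Taking $v=v_0$ gives $\chi(S)\le\sqrt{2/N}$. For $N=2$, taking $v=(\cos\frac\pi8,\sin\frac\pi8)^T$ gives $\chi(S)\le\cos(\pi/8)$. □

For centered differences the limit on $\kappa$ is about $25.3$ for $N=2$, about $9.9$ for $N=3$, and $1+\sqrt{8/N}+O(1/N)$ for large $N$.

The steps in the proof of Lemma 3.3 are short. We next show that the condition can also fail for steps much longer than $h$, and for the steps the algorithm takes. The first part of the theorem is the usual lengthening argument [18]. The second part shows that its constant is asymptotically best possible.

**THEOREM 3.5.** *Let $S$ be the centered difference stencil. Fix $m=1$, $M=\kappa>1$, and $h>0$, and put $\ell=\frac12(\kappa-1)\sqrt N\,h$.*

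1. *For every $f\in\mathcal F(1,\kappa)$, $y^Ts>0$ whenever $\|s\|>\ell$.*
2. *Given $t\in(0,1)$, for all sufficiently large $N$ there are $f\in\mathcal F(1,\kappa)$ and a step of length $t\ell$ with $y^Ts<0$.*
3. *Given $\tau>0$ and $\alpha\in(0,1)$, for all sufficiently large $N$ there is $f\in\mathcal F(1,\kappa)$ with the following property. The iteration of § 2.2, started from $x=0$ and $H=I$, takes a full first step, and $y^Ts<0$ for that step.*

*Proof.* We may take $h=1$. Centered differences are exact for the first term of (2.5), and each component of $\nabla_1^Sp-\nabla p$ has modulus at most $1/2$. Therefore

$$y^Ts\ge\|s\|^2-\delta\sqrt N\|s\|=\|s\|(\|s\|-\ell),$$

which proves the first part.

Let $v=(1,\dots,1)^T/\sqrt N$, $\sigma=t\ell$, and $s=\sigma v$. Let $P$ be the convex hull of the points $-e_j$ and $s+e_j$, $1\le j\le N$. For $\gamma\in R$ define

$$f(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,P)^2-\gamma v^Tx.$$

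Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient, so $f\in\mathcal F(1,\kappa)$.

The set $P$ contains $-v/\sqrt N$ and $s+v/\sqrt N$, and hence contains $0$ and $s$. It is invariant under coordinate permutations and under $x\mapsto s-x$. All the points $e_i$ and $s-e_i$ are therefore at the same distance $D\le1$ from $P$. It follows that

$$\nabla_1^Sf(0)=\big(\tfrac12\ell D^2-\gamma\big)v,\qquad \nabla_1^Sf(s)=\big(\sigma-\tfrac12\ell D^2-\gamma\big)v.$$

For the step from $0$ to $s$ this gives $y=\ell(t-D^2)v$.

To bound $D$ from below, let $\beta=N^{-1/2}+\sigma^{-1}$ and $z=e_i-\beta v$. Checking the points that generate $P$, we find $z^Tx\le\beta/\sqrt N$ on $P$. Also $z^Te_i=1-\beta/\sqrt N$ and $\|z\|\le1+\beta$. Hence

$$D\ge\frac{1-2\beta/\sqrt N}{1+\beta}\longrightarrow1\qquad(N\to\infty).$$

So $D^2>t$ for large $N$, which proves the second part.

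For the third part take $t=1/2$ and $\gamma=\sigma(1+D^2)$. Then $\nabla_1^Sf(0)=-s$, so $s$ is the full step for $H=I$. For large $N$ we have $\sigma>\tau$, so the iteration does not stop at the origin. We also have $D^2>1/2$, and so

$$f(s)-f(0)=-\big(\tfrac12+D^2\big)\sigma^2<-\alpha\sigma^2.$$

Thus (2.3) holds, while $y^Ts<0$. □

### 3.3. General Stencils.

Let $n_*(N,\kappa)$ be the least number of points in a stencil that is monotone for $\kappa$. The points and weights are arbitrary, subject only to (2.1).

**THEOREM 3.6.** *For $N\ge2$ and $\kappa>1$,*

$$(1-\rho^2)^{-(N-1)/4}<n_*(N,\kappa)\le2N\lceil N\kappa\rceil^{N-1}. \tag{3.3}$$

*If $\rho\le1/4$ and $d=\lceil8\rho^2N\rceil$, then also*

$$n_*(N,\kappa)\le2Nd^{\,d-1}. \tag{3.4}$$

*Consequently, with $E=-N\log(1-\rho^2)$,*

$$\max\{\log N,\ E/8\}\le\log n_*(N,\kappa)\le\log(2N)+CE\log N. \tag{3.5}$$

*Proof.* We begin with the lower bound. Let $v$ be uniformly distributed on the unit sphere and let $z$ be a fixed unit vector. Then $1-(v^Tz)^2$ has the beta distribution with parameters $a=(N-1)/2$ and $1/2$. For $0<\xi<1$,

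$$\int_0^\xi t^{a-1}(1-t)^{-1/2}\,dt=\xi^a\int_0^1t^{a-1}(1-\xi t)^{-1/2}\,dt\le\xi^a\int_0^1t^{a-1}(1-t)^{-1/2}\,dt.$$

Hence $|v^Tz|\ge\rho$ has probability at most $(1-\rho^2)^{(N-1)/2}$. Up to sign there are fewer than $n^2$ chords, so a union bound gives

$$n\le(1-\rho^2)^{-(N-1)/4}\quad\Longrightarrow\quad\chi(S)<\rho. \tag{3.6}$$

By Lemma 3.3, such a stencil is not monotone for $\kappa$.

For the upper bounds we first build a stencil in $R^d$, for any $d\ge1$. Let $K\ge1$ be an integer. Divide each of the two faces of $[-1,1]^d$ normal to $e_i$ into $K^{d-1}$ equal cubes. Take the centers of these cubes as points, with weight $\pm e_i/(2K^{d-1})$ on the face containing $\pm e_i$. This stencil satisfies (2.1) and has $2dK^{d-1}$ points.

Let $\psi$ be 1-Lipschitz. The $i$th component of $\sum_jw_j\psi(u_j)$ is half the difference of two discrete face averages. If we replace these by exact face averages, the vector becomes the mean of $\nabla\psi$ over $[-1,1]^d$, whose norm is at most $1$. Every point of a small cube is within $\sqrt d/K$ of its center, so the replacement changes each component by at most $\sqrt d/K$. Thus $\Lambda\le1+d/K$.

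Now let $d\le N$, and split the coordinates of $R^N$ into $\lceil N/d\rceil$ groups of size at most $d$. Place the stencil just constructed in the coordinate subspace of each group, and let $S$ be the union. Weights from different groups are orthogonal, so

$$n\le2NK^{d-1},\qquad \Lambda(S)\le\lceil N/d\rceil^{1/2}(1+d/K). \tag{3.7}$$

With $d=N$ and $K=\lceil N\kappa\rceil$, we get $\rho\Lambda(S)\le\rho(1+1/\kappa)<1$. If $\rho\le1/4$ and $K=d=\lceil8\rho^2N\rceil$, then $d\le N$ and

$$\rho^2\Lambda(S)^2\le4\rho^2(N/d+1)\le3/4.$$

Lemma 3.1 gives the upper bounds in (3.3) and (3.4).

The lower bound in (3.5) follows from (3.3) and $n_*\ge N+1$. For $\rho\le1/4$, the upper bound follows from (3.4), since

$$(d-1)\log d\le8\rho^2N\log N\le8E\log N.$$

For $\rho>1/4$ it follows from (3.3), since $E/N\ge1/16$ and $\log\kappa\le\log4+E/N$. □

For example, when $\kappa=4$ and $N=201$, a monotone stencil has more than $(5/4)^{100}>4\cdot10^9$ points.

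The theorem also nearly determines what polynomial size can achieve. By (3.3), a stencil with at most $N^a$ points can be monotone only if $\rho\le C\sqrt{a\log N/N}$. By (3.4), for large $N$ there is a monotone stencil with at most $2N^2$ points whenever

$$\rho\le c\sqrt{\frac{\log N}{N\log\log N}}.$$

We have not closed the logarithmic gap in (3.5). In particular, for fixed $\kappa$ we do not know whether $\log n_*$ has order $N$, order $N\log N$, or an order between these.

### 3.4. Random Stencils.

The functions in Lemma 3.3 are built for a given stencil. We now fix the function first. Let $U_1,\dots,U_k$ be independent and uniformly distributed on $SO(N)$. Let $\nabla_h^Sf$ be the average of the $k$ centered difference gradients taken along the columns of these matrices. This stencil satisfies (2.1) and has $2kN$ points. It is drawn once and then used at every point.

**THEOREM 3.7.** *Fix $f\in\mathcal F(m,M)$, $h>0$, and a ball $B$ of radius $Rh$. Let $k\ge1$ satisfy*

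$$k\ge C(\kappa-1)^2\log(2+RN\kappa).$$

*With probability at least $1-e^{-N}$, (2.4) holds with $m'=m/2$ and $M'=M+m/2$, simultaneously for all $x$ and $x+s$ in $B$.*

*Proof.* We may take $h=1$. Write $f$ as in (2.5) and set

$$a_x(u)=\tfrac12\big(\nabla p(x+u)-\nabla p(x-u)\big).$$

This function is odd in $u$ and is 1-Lipschitz in each of $u$ and $x$. If $U$ has columns $u_i$, the centered difference gradient of $p$ along these columns has Jacobian

$$J_U(x)=\sum_iu_ia_x(u_i)^T.$$

Each column of a uniformly distributed $U$ is uniform on the sphere. By the divergence theorem, as in [8], $\bar J(x)=\mathbb E\,J_U(x)$ is the mean of $\nabla^2p$ over the unit ball centered at $x$. Hence $\|\bar J(x)\|\le1$.

We use the concentration inequality on $SO(N)$ [16, Theorem 5.2.7]. It states that if $F$ is $L$-Lipschitz for the Frobenius norm, then $F(U)-\mathbb EF(U)$ has subgaussian norm at most $CL/\sqrt N$.

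Fix $x$ and unit vectors $v,z$. Let $b(U)$ be the vector with components $v^Ta_x(u_i)$, so that

$$X(U):=z^TJ_U(x)v=(U^Tz)^Tb(U).$$

The map $b$ is 1-Lipschitz. The function $v^Ta_x$ has mean zero on the sphere, so the Poincaré inequality there gives $\mathbb E\|b\|^2\le N/(N-1)\le2$.

Let $\Pi$ be the projection onto the ball of radius $\mathbb E\|b\|$ about the origin, and write

$$X=(U^Tz)^T\Pi b+(U^Tz)^T(b-\Pi b).$$

The first term is $(1+\sqrt2)$-Lipschitz in $U$. The modulus of the second is at most $\big|\|b\|-\mathbb E\|b\|\big|$. Applying the concentration inequality to the first term and to $\|b\|$, we see that $X-\mathbb EX$ has subgaussian norm at most $C/\sqrt N$.

Put $\Delta(x)=k^{-1}\sum_jJ_{U_j}(x)-\bar J(x)$. By independence and Hoeffding's inequality for subgaussian sums [16, § 2.6],

$$\mathbb P\big(|z^T\Delta(x)v|>t/4\big)\le2e^{-ckNt^2}\qquad(t>0). \tag{3.8}$$

We make this estimate uniform by using nets. Let $v$ and $z$ range over a $1/4$-net of the sphere with at most $9^N$ points. The norm of a matrix is at most twice the maximum modulus of its bilinear form on this net. Let $x$ range over a $t/(4\sqrt N)$-net of $B$ with at most $(1+8R\sqrt N/t)^N$ points. Each $J_U$ is $\sqrt N$-Lipschitz in $x$, so $\Delta$ is $2\sqrt N$-Lipschitz. Therefore (3.8) gives

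$$\mathbb P\Big(\sup_B\|\Delta\|>t\Big)\le2\cdot81^N\big(1+8R\sqrt N/t\big)^Ne^{-ckNt^2}.$$

Take $t=1/(\kappa-1)$. The assumption on $k$ makes the right side at most $e^{-N}$.

Outside this event, the Jacobian of $\nabla_1^Sp$ has norm at most $1+t$ on $B$. Integrating along the step gives

$$\|y-\mu s\|\le\delta(1+t)\|s\|=(\delta+m/2)\|s\|,$$

and (3.1) completes the proof. □

For fixed $\kappa$ and $R$ polynomial in $N$, Theorem 3.7 uses $O(N\log N)$ points. A single random rotation of the centered stencil already suffices when $\kappa-1$ is a small multiple of $1/\sqrt{\log N}$. By Theorem 3.4, a fixed orientation has a guarantee only for $\kappa-1=O(1/\sqrt N)$. We do not claim that the dependence on $\kappa$ in Theorem 3.7 is optimal.

The restriction to a bounded region cannot be removed, because one function defeats all small stencils.

**THEOREM 3.8.** *Let $N\ge2$ and $0<m<M$. There is a single $f\in\mathcal F(m,M)$ with the following property. For every $h>0$ and every stencil with at most $(1-\rho^2)^{-(N-1)/4}$ points, there are $x$ and $s$ with $y^Ts<0$.*

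*Proof.* List all pairs $(X_j,v_j)$, $j\ge1$, in which $X_j$ is a finite set of rational points, $v_j$ is a rational vector, and

$$\|v_j\|\,|v_j^T(\xi-\xi')|\le\|\xi-\xi'\|\qquad\text{for all }\xi,\xi'\in X_j. \tag{3.9}$$

At the point $z_j+\xi$, $\xi\in X_j$, prescribe the value $-\frac12(v_j^T\xi)^2$ and the gradient $-(v_j^T\xi)v_j$. By (3.9), condition (3.2) holds within each group, whatever the translation $z_j$.

For points in different groups, the left side of (3.2) grows at most linearly with their distance, while the right side grows quadratically. We can therefore choose $z_1,z_2,\dots$ successively so that (3.2) holds for all pairs. Let $p$ be given by Theorem 3.2 and $f$ by (2.5).

Let $S$ and $h$ be as in the statement. By (3.6), $\chi(S)<\rho$. Multiply a minimizing direction for $\chi(S)$ by $\sqrt\lambda$, where $1/\rho<\lambda<1/\chi(S)$, and approximate the result by a rational vector $v$. We obtain $\|v\|^2>1/\rho$ and

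$$\|v\|\,|v^T(u_i-u_l)|<\|u_i-u_l\|\qquad(i\ne l).$$

Every set $X=\{\xi_i\}$ of rational points with each $\xi_i$ close enough to $hu_i$ then appears in the list together with $v$, say as the $j$th pair.

Since $\nabla p$ is 1-Lipschitz, $\nabla p(z_j+hu_i)$ differs from $-(v^T\xi_i)v$ by at most $\|\xi_i-hu_i\|$. By (2.1), the Jacobian $J$ of $\nabla_h^Sf$ at $z_j$ can therefore be made arbitrarily close to $\mu I-\delta vv^T$. Since $\mu-\delta\|v\|^2<0$, we can arrange that $v^TJv<0$. A short step from $z_j$ along $v$ then has $y^Ts<0$. □
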